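# Every Local Minimum Personalizes: Client Embeddings Compete with Full Fine-Tuning in Federated Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated diffusion model can be personalized by training one shared backbone together with a short embedding for each client. This problem is nonconvex. Its known guarantees either concern a two-component Gaussian mixture or require a nearly global minimizer. We show that local optimality is enough. We add noise and a norm penalty to the embeddings, take the backbone to be optimal for the current embeddings, and study a population of clients with $n$ samples each. Two results then hold at *every* approximate second-order stationary point of the DDPM loss. First, with no structural model of the clients, the embeddings compete with every method that fine-tunes a network by noisy clipped gradients. The embedding dimension $r$ needed for this does not depend on the size of that network. Second, for regular $k$-dimensional populations, including mixtures of $k$ arbitrary unknown components with comparable weights, the squared Hellinger error is $\tilde O(k/n+k/r)$. For $r\ge n$ this is the minimax rate up to logarithms, and the objective does not use $k$. An explicit local minimum shows that the gradient noise in the first result and the dependence on $k$ in the second are necessary.

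## 1 Introduction

Fine-tuning a whole diffusion model for each client is expensive, and it overfits when the client has few samples. Ozkara, Zhou and Diggavi [1] proposed SPIRE, in which all clients share a conditional score network and each trains only an embedding. On new clients, a few hundred personal parameters outperformed full fine-tuning and meta-learning in their experiments. Their explanation uses a mixture of two Gaussians, where the embedding is a mixing weight by design.

In actual training nobody assigns a meaning to the embedding. The backbone learns to read what the clients encode, and the clients encode what the backbone can already read. This process might settle on a code that omits important differences between clients, or on one that stores their samples. The central question is therefore whether *locally trained embeddings can compete with fine-tuning the whole model*.

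**Main idea.** Suppose the trained model mispredicts some statistic of a client's data. Clients could write that statistic into their embeddings with a small amplitude, and the backbone could respond. We show that this is a direction of negative curvature. Hence at a local minimum every bounded statistic is predicted accurately. A gradient is such a statistic, so a whole fine-tuning run can be reproduced from the embedding. Our contributions are as follows.

- **Competing with full fine-tuning (Theorem 1).** Any noisy gradient method produces nearly the same trajectory on the model's output as on the client's data. The model's own test error is at most twice that of the method, plus a small term. One set of embeddings achieves this for all methods with a given step count and noise level.
- **The minimax rate (Theorem 2).** For regular $k$-dimensional populations, every local minimum is within $\tilde O(k/n+k/r)$ of the global minimum and has test error of that order. Mixture components need not be Gaussian, separated or known. Corollary 1 gives a slower rate for unrestricted mixing weights.
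- **Sharpness (Proposition 1).** One example shows that the noise threshold of Theorem 1, for a bounded number of steps, and the leading term of Theorem 2 are tight up to logarithms.

These are results about the loss landscape of the embeddings. The backbone has unlimited capacity, and the test-error bounds concern the limit of many clients with $n$ fixed.

**Personalized FL.** Collins et al. [2] prove convergence of alternating training for shared linear representations. For diffusion models, the strongest result we know is that of Wu and Huang [3]. They prove an oracle inequality for a jointly trained backbone and embeddings, with finitely many clients, and derive minimax rates in a structured model. Their bound contains the gap to the global training optimum as an additive term. We control that gap, in our setting.

**Conditional diffusion models.** Textual inversion [4] fits an embedding to a frozen model. Cheng et al. [5] give transfer bounds for conditional diffusion models at global empirical minimizers. Noising the condition at a random level, and telling the network that level, is the conditioning augmentation of Ho et al. [6].

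**Diffusion models for mixtures.** Shah, Chen and Klivans [7] analyze gradient descent on the DDPM loss for Gaussian means. Mixing weights are studied in [1, 8]. Our objective is given no mixture structure.

Our objective is also an information bottleneck [9] with a Gaussian encoder. For unrestricted stochastic encoders, Wu and Fischer [10] characterize second-order stability by a conditional maximal correlation. This is the closest precedent for Lemma 3. Their perturbations may depend on the realized code, whereas a client can only move one point in $\mathbb R^r$ before noise is added. Escaping through spare dimensions is the idea of Burer and Monteiro [11], and our norm penalty follows [12]. That loss minimization forces a predictor to pass statistical tests is a theme of [13].

## 2 Problem setup: A population of clients

### 2.1 Problem setup and background

A client has a distribution $Q$ on $\mathbb R^d$, drawn from an unknown population $\Pi$. Its state is $S=(X_1,\dots,X_n,U)$, where the $X_i$ are i.i.d. from $Q$ and $U$ is an independent private seed. Let $\hat Q$ be the empirical distribution, and let $X\sim\hat Q$ be a random *training* sample. We write $Pg=\int g\,dP$.

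The pooled distribution $\bar P=\mathbb EQ$ is assumed to have a finite second moment. We measure heterogeneity by
$$H=\mathbb E\,\mathrm{KL}(Q\|\bar P)=I(Q;X),$$
which we assume finite. If there are $k$ client types, or all clients mix the same $k$ components, then $H\le\log k$.

Errors are measured in total variation or by $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Recall that $\mathrm{TV}\le\sqrt2\,h$. The letter $C$ denotes absolute constants.

The fast rate uses the following notion of low-dimensional heterogeneity.

**Definition 1.** Let $1\le k\le n$ and $\rho\ge1$. The population is *$(k,\rho)$-regular* if there is a vector-valued $\psi$ with $\|\psi\|^2\le n$ such that all clients $Q,Q'$ satisfy
$$Q\|\psi\|^2\le\rho k,\qquad \|Q\psi-Q'\psi\|\le\rho,\qquad \chi^2(Q\|Q')\le\rho\Big(\|Q\psi-Q'\psi\|^2+\frac kn\Big).$$

The learner knows neither $\psi$ nor $k$.

**Example 1.** Let $Q=\sum_{i\le k}w_iP_i$ with arbitrary shared $P_i$, where each $w_i$ is within a constant factor of its population mean. This includes the model of [1] with weights bounded away from $0$ and $1$.

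**Example 2.** Let $dQ\propto\exp\langle\gamma,F(x)\rangle\,dP_0$ with arbitrary shared $F$ and $P_0$, personal $\gamma\in\mathbb R^{k-1}$, and a uniformly bounded exponent.

Both are $(k,O(1))$-regular (Appendix A.3).

**Diffusion models.** The forward process is $X^t=\exp(-t)X+c_t\zeta$, where $\zeta\sim N(0,I_d)$ and $c_t^2=1-\exp(-2t)$. Let $P_t$ be its density when $X\sim P$. For distributions with finite second moments we use the standard identity [14]
$$\mathrm{KL}(P\|P')=\int_0^\infty\mathbb E_{P_t}\|\nabla\log P_t-\nabla\log P'_t\|^2\,dt.\tag{1}$$

## 3 Conditional personalization with noisy embeddings

Throughout, $n\ge2$ and
$$L=\lceil\log_2n\rceil,\qquad 8L/n\le\beta\le1,\qquad r\ge64L,\qquad R^2=r/64.$$
An *embedding table* is a bounded measurable map $e=e(S)\in\mathbb R^r$. An unrestricted backbone could read a client's dataset from any injective table, so some regularization is necessary. The backbone receives
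$$Z=(s,Y),\qquad Y=\sqrt s\,e+\xi.$$
Here $\xi\sim N(0,I_r)$ and $s$ has density $Ls^{L-1}$ on $[0,1]$, independently of each other and of the data. Note that $\mathbb P(s<1/2)\le1/n$. We also use weight decay and a soft norm constraint:
$$\Omega(e)=\tfrac\beta2\|e\|^2+R^2u^L,\qquad u=\|e\|^2/R^2.$$

### 3.1 Federated training setup

The DDPM objective for a backbone $\phi$ and a table $e$ is
$$\mathcal L(\phi,e)=\int_0^\infty\mathbb E\Big[\big\|\phi(X^t,t,Z)+\tfrac{\zeta}{c_t}\big\|^2-\big\|\nabla\log\bar P_t(X^t)+\tfrac{\zeta}{c_t}\big\|^2\Big]dt+\mathbb E\,\Omega(e).$$
The subtracted term depends on neither $\phi$ nor $e$. As in SPIRE, the same $n$ samples train both the embedding and the backbone.

For fixed $e$, the best backbone $\phi_e$ is the score of $p_z=\mathrm{Law}(X\mid Z=z)$. The client therefore generates from $p_Z$. By (1), the loss at this backbone is
$$\Phi(e)=\mathcal L(\phi_e,e)=\mathbb E\,\Omega(e)-I(X;Z).$$
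This is the function the embeddings descend when the backbone is trained on a faster time scale. Its gradient is defined by $\frac d{d\epsilon}\Phi(e+\epsilon a)|_0=\mathbb E\langle a,\nabla\Phi(S)\rangle$.

**Definition 2.** A table is *stable* if $\|\nabla\Phi(S)\|\le\beta$ almost surely and $\frac{d^2}{d\epsilon^2}\Phi(e+\epsilon a)|_0\ge-\beta\,\mathbb E\|a\|^2$ for every bounded $a=a(S)$.

Every local minimum is stable, and stable tables always exist (Appendix A.4). We assume nothing about initialization.

**Personalization to new clients.** A new client freezes $\phi_e$ and fits an embedding by some local routine. This defines a table $e'$ with noisy version $Z'$. Applying (1) twice gives its expected loss:
$$\mathcal L(\phi_e,e')=\mathbb E\,\Omega(e')-\mathbb E\log\frac{dp_{Z'}}{d\bar P}(X).\tag{2}$$

## 4 Theoretical analysis: what a stable table contains

### 4.1 Overview

For a square-integrable random vector $V$, define
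$$DV=\mathbb E[V\mid Z,X]-\mathbb E[V\mid Z],\qquad\Gamma(V)=\mathbb E\big[s\|DV\|^2\big].$$
Thus $\Gamma(V)$ measures what one sample reveals about $V$ beyond the embedding. The operator $D$ is an orthogonal projection and commutes with multiplication by functions of $Z$. In particular, $\sqrt\Gamma$ is a seminorm. We also write
$$N=\mathbb E\|e\|^2,\qquad G=\Gamma(e)+\beta,\qquad I_s=I(X;\sqrt s\,e+\xi),\qquad\eta=I(X;Z\mid Q),\qquad\bar q_Z=\mathbb E[Q\mid Z].$$
The first two lemmas are proved in Appendix A.

**Lemma 1.** For every table, $\nabla\Phi(S)=\nabla\Omega(e)-\mathbb E[sDe\mid S]$, and
$$\frac{d^2}{d\epsilon^2}\Phi(e+\epsilon a)\Big|_0=\mathbb E[a^\top\nabla^2\Omega(e)a]-\Gamma(\langle a,\xi\rangle)+\mathbb E\big[s^2a^\top\big(\mathrm{Cov}(e|Z)-\mathrm{Cov}(e|Z,X)\big)a\big].$$
Moreover,
$$\Gamma(e)=2L\big(I_1-I(X;Z)\big),\qquad\eta\le\frac N{2n},\qquad I_1\le H+\frac N{2n}.\tag{3}$$

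**Lemma 2.** A stable table satisfies $\|e\|\le R$ almost surely, and
$$\tfrac\beta2N+2LR^2\,\mathbb Eu^L\le G,\qquad G\le3(\beta+LH).$$

If $X'$ is a fresh sample from $Q$, then $\eta$ is the KL divergence between the laws of $(Q,Z,X)$ and $(Q,Z,X')$. Pinsker's inequality and the two lemmas give, for a stable table,
$$\mathbb E\,\mathrm{TV}(p_Z,\bar q_Z)\le\sqrt{\eta/2}\le2\sqrt{(1+LH/\beta)/n}.\tag{4}$$

The next lemma is the main step. It says that no bounded feature of the client remains easy to learn from one more sample.

**Lemma 3.** Let $e$ be stable. Let $\alpha=\alpha(S)$ take values in the unit ball of a separable Hilbert space. Then
$$\Gamma(\alpha)\le C\big(\beta\,\mathbb E\|\alpha\|^2+G/r\big).$$

*Proof.* Put $\tau=G/(\beta R^2)$, so that $\mathbb Eu\le2\tau$ by Lemma 2. Let $\lambda\le1$ be the supremum of $\Gamma(\alpha)/(\mathbb E\|\alpha\|^2+\tau)$ over all such $\alpha$. We show that $\lambda\le66\beta$.

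Fix $\alpha$ and put $A=\mathbb E\|\alpha\|^2+\tau$. Let $\bar e=\mathbb E[e\mid Z]$ and $W=\|e-\bar e\|^2$. Then
$$\operatorname{tr}\mathrm{Cov}(e|Z)-\operatorname{tr}\mathrm{Cov}(e|Z,X)=\|De\|^2-DW.$$
Apply the second-order condition to each coordinate of $\alpha$ times each basis vector of $\mathbb R^r$. Summing and using Lemma 1,
$$\Gamma(\alpha\otimes\xi)\le\mathbb E\big[\|\alpha\|^2(\beta r+\operatorname{tr}\nabla^2\Omega)\big]+\Gamma(e)-\mathbb E\big[s^2\|\alpha\|^2DW\big].\tag{5}$$

We have $\operatorname{tr}\nabla^2\Omega=\beta r+2L(r+2L-2)u^{L-1}$. Splitting at $u=1/4$ gives
$$Lu^{L-1}\le L4^{1-L}+4Lu^L\le\beta+4Lu^L.$$
Hence $\operatorname{tr}\nabla^2\Omega\le5\beta r+16rLu^L$. By Lemma 2, the first two terms on the right of (5) sum to at most
$$6\beta r\,\mathbb E\|\alpha\|^2+8rG/R^2+G\le9\beta rA.$$

For the last term, note that $DW=R^2Du-2\langle De,\bar e\rangle$. The definition of $\lambda$ gives
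$$\Gamma(u)\le3\lambda\tau,\qquad\Gamma(e/R)\le3\lambda\tau,\qquad\Gamma(\|\alpha\|^2)\le\lambda A.$$
Thus $\sqrt{\Gamma(W)}\le3R^2\sqrt{3\lambda\tau}$. Since $D$ is a projection,
$$\big|\mathbb E[s^2\|\alpha\|^2DW]\big|\le\sqrt{\Gamma(\|\alpha\|^2)\,\Gamma(W)}\le6R^2\lambda A.$$

Also $\Gamma(\sqrt s\,\alpha\otimes e)\le R^2\lambda A$. As $Y=\sqrt s\,e+\xi$ is a function of $Z$, we obtain
$$\mathbb E\big[s\|Y\|^2\|D\alpha\|^2\big]=\Gamma(\alpha\otimes Y)\le(18\beta r+14R^2\lambda)A.$$

Given $(S,s)$, the event $\|Y\|^2<r/2$ has probability at most $\exp(-r/16)\le\beta$, by Anderson's inequality and the chi-square lower tail bound. This event is determined by $Z$, so it contributes at most $\beta\,\mathbb E\|\alpha\|^2$ to $\Gamma(\alpha)$. Therefore
$$\Gamma(\alpha)\le\big(37\beta+\tfrac{28}{64}\lambda\big)A.$$
Taking the supremum gives $\lambda\le66\beta$. ∎

We now turn this into a statement about statistics. The weights below will let us follow an adaptive algorithm.

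**Lemma 4.** Let $e$ be stable. Let $\omega$ range over a $\sigma$-finite standard Borel measure space. Take jointly measurable functions $g_\omega:\mathbb R^d\to\mathbb R^\ell$ and weights $a_\omega(S),b_\omega(Z)\ge0$, with $\int a_\omega^2\,d\omega\le1$ and $b_\omega=0$ when $s<1/2$. Put $\Delta_\omega=\hat Qg_\omega-p_Zg_\omega$ and
$$M=C\Big(\beta\,\mathbb E\!\int a_\omega^2\,d\omega+\frac Gr\Big)^{1/2}\Big(\mathbb E\!\int b_\omega^2\|g_\omega(X)\|^2d\omega\Big)^{1/2}.$$
Then for $0<\delta<\delta'$,
$$\mathbb E\!\int a_\omega b_\omega\Big(1-\exp\Big(-\frac{\|\Delta_\omega\|^2}{2\delta^2}\Big)\Big)d\omega\le\frac M\delta,\tag{6}$$
$$\mathbb E\!\int a_\omega b_\omega\min(\|\Delta_\omega\|,\delta')\,d\omega\le\delta\,\mathbb E\!\int a_\omega b_\omega\,d\omega+3M\log\frac{\delta'}\delta.\tag{7}$$

*Proof.* Let $\kappa(v)$ be the function $\theta\mapsto\exp(i\langle\theta,v\rangle/\delta)$ in $L^2(N(0,I_\ell))$, viewed as a real Hilbert space. It has norm one. Its derivative satisfies $\|\kappa'(v')[x]\|=\|x\|/\delta$ and
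$$\langle\kappa(v),\kappa'(v')[x]\rangle=\frac{\langle v-v',x\rangle}{\delta^2}\exp\Big(-\frac{\|v-v'\|^2}{2\delta^2}\Big).$$
Define
$$\alpha=\big(a_\omega\kappa(\hat Qg_\omega)\big)_\omega,\qquad V=\big(b_\omega\kappa'(p_Zg_\omega)[g_\omega(X)-p_Zg_\omega]\big)_\omega.$$
Then $\|\alpha\|\le1$, $DV=V$, and $V=0$ when $s<1/2$. By Lemma 3,
$$\mathbb E\langle\alpha,V\rangle=\mathbb E\langle D\alpha,V\rangle\le\sqrt{2\Gamma(\alpha)\,\mathbb E\|V\|^2}\le M/\delta.$$
Given $(S,Z)$, the sample $X$ has law $\hat Q$. The last display therefore reads
$$\mathbb E\!\int a_\omega b_\omega\frac{\|\Delta_\omega\|^2}{\delta^2}\exp\Big(-\frac{\|\Delta_\omega\|^2}{2\delta^2}\Big)d\omega\le\frac M\delta.$$
Divide by the bandwidth and integrate over bandwidths in $[\delta,\infty)$ to get (6). By (6), the weighted mass of $\{\|\Delta_\omega\|\ge x\}$ is at most $3M/x$. Integrating over $x\in[\delta,\delta']$ gives (7). ∎

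### 4.2 Theoretical results

A *$(T,\sigma)$-gradient method* $\mathcal A$ accesses a distribution $P$ in $T$ rounds. In each round it uses its random seed and earlier answers to choose $g:\mathbb R^d\to\mathbb R^\ell$ with $\|g\|\le1$. It then receives $Pg+N(0,\sigma^2I_\ell)$. At the end it outputs a distribution.

This is a Gaussian form of the statistical query model [15]. It covers full-batch fine-tuning of an $\ell$-parameter network with clipped, noised gradients as in [16], for any loss and optimizer. The method may depend on $\Pi$, so any pre-trained or meta-learned initialization is allowed.

Let $\mathcal A(P)$ be the joint law of the seed and the answers. Let $\varepsilon_{\mathcal A}$ be the expected TV distance between $Q$ and the output when the method is run on $\hat Q$.

**Theorem 1.** For every population, every stable table and every $(T,\sigma)$-gradient method,
$$\mathbb E\,h^2\big(\mathcal A(\hat Q),\mathcal A(p_Z)\big)\le\gamma:=\frac1n+C\,\frac T\sigma\sqrt{\beta+\frac{LH}r},\tag{8}$$
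and
$$\mathbb E\,\mathrm{TV}(Q,p_Z)\le2\varepsilon_{\mathcal A}+3\sqrt\gamma+2\sqrt{\frac{1+LH/\beta}n}.\tag{9}$$

*Proof.* Fix the method's seed. Let $\omega$ denote the first $t-1$ answers, $\pi_t^P(\omega)$ their density on input $P$, and $g_\omega$ the next query. The Hellinger affinity of $N(v,\sigma^2I)$ and $N(v',\sigma^2I)$ is $\exp(-\|v-v'\|^2/8\sigma^2)$. Telescoping the affinity over the rounds gives
$$h^2\big(\mathcal A(\hat Q),\mathcal A(p_Z)\big)=\sum_{t=1}^T\int\sqrt{\pi_t^{\hat Q}(\omega)\,\pi_t^{p_Z}(\omega)}\Big(1-\exp\Big(-\frac{\|\Delta_\omega\|^2}{8\sigma^2}\Big)\Big)d\omega.$$
Apply (6) to each term with
$$\delta=2\sigma,\qquad a_\omega=\sqrt{\pi_t^{\hat Q}(\omega)},\qquad b_\omega=\sqrt{\pi_t^{p_Z}(\omega)}\,\mathbf 1\{s\ge1/2\}.$$
Here $M\le C\sqrt{\beta+G/r}$, and the event $s<1/2$ costs at most $1/n$ in total. Averaging over the seed and using Lemma 2 proves (8).

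Let $\tilde P$ be the output of the method on input $p_Z$. By (8),
$$\mathbb E\,\mathrm{TV}(Q,\tilde P)\le\varepsilon_{\mathcal A}+\sqrt{2\gamma}.$$
Given $Z$, the output $\tilde P$ is independent of $Q$. Convexity therefore gives the same bound for $\mathbb E\,\mathrm{TV}(\bar q_Z,\tilde P)$. The triangle inequality and (4) prove (9). ∎

**Remark 1.** For $\varepsilon,\sigma\le1$, take
$$\beta=\frac{\sigma^2\varepsilon^4}{T^2},\qquad r\ge\frac{64L(1+H)}\beta,\qquad n\ge\frac{8L(1+H)}{\beta\varepsilon^2}.$$
Then every stable table has error at most $2\inf_{\mathcal A}\varepsilon_{\mathcal A}+C\varepsilon$. The parameter count $\ell$ does not appear, and the data enter only through $H$.

Inequality (8) also holds for a finite federation, where $S$ is uniform over $m$ fixed clients, with $\log m$ in place of $H$. Indeed, its proof uses the sampling model only to bound $G$. In a finite federation $I_1\le\log m$, so $G\le\beta+2L\log m$.

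**Theorem 2.** Let the population be $(k,\rho)$-regular, and put
$$\varepsilon_*=C_\rho L^6\,k\,(\beta+1/r),$$
where $C_\rho$ depends only on $\rho$. Every stable table satisfies
$$\Phi(e)\le\inf\Phi+\varepsilon_*,\qquad\mathbb E\,h^2(Q,p_Z)\le\varepsilon_*.$$
If new clients reach $\mathcal L(\phi_e,e')\le\Phi(e)+\varepsilon'$ with $\varepsilon'\ge0$, then $\mathbb E\,h^2(Q,p_{Z'})\le\varepsilon_*+\varepsilon'$. For $\beta=8L/n$ we have $\varepsilon_*=\tilde O(k/n+k/r)$.

*Proof.* The symbol $\lesssim$ hides constants depending only on $\rho$. Let
$$\Delta=\hat Q\psi-p_Z\psi,\qquad\mathcal E(s)=\mathbb E[\|\Delta\|^2\mid s],\qquad\mathcal E=\mathbb E\|\Delta\|^2.$$
Lemma 4 controls first moments of $\|\Delta\|$. The fast rate requires the second moment, so we must rule out rare large errors.

*Step 1: reduction to $\mathcal E$.* We use a standard information bound on generalization [17]. For any function $F$, the Donsker–Varadhan inequality gives
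$$\mathbb EF(Q,Z,X)\le\eta+\log\mathbb E\exp F(Q,Z,X').\tag{10}$$
Apply it to the table $e'$ with $F=\frac12\log(dp_{Z'}/dQ)$, the ratio being taken between densities with respect to $\bar P$. The logarithm on the right equals $\log(1-\mathbb Eh^2(Q,p_{Z'}))$. By (3), the information term is at most $\frac12\mathbb E\Omega(e')$. With (2), this yields
$$2\,\mathbb E\,h^2(Q,p_{Z'})\le H+\mathcal L(\phi_e,e').$$
This holds for all tables $e,e'$, so $\inf\Phi\ge-H$. All three claims now follow once we show $H+\Phi(e)\le\varepsilon_*$.

Put $\chi=\mathbb E\chi^2(Q\|\bar q_Z)$. We have $I(X;Z)\ge\mathbb E\log\frac{d\bar q_Z}{d\bar P}(X)$. Hence (10) with $F=\log(dQ/d\bar q_Z)$ gives
$$H-I(X;Z)\le\eta+\chi.$$
By (3), $N\le2G/\beta$ and $\beta\ge8L/n$,
$$G\le\beta+2L(\chi+N/n)\le\beta+2L\chi+G/2.$$
Thus $G\le2\beta+4L\chi$. Since $\eta\le G$ and $\mathbb E\Omega(e)\le G$, we also have $H+\Phi(e)\le\chi+2G$.

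Let $\Delta^\circ=Q\psi-\bar q_Z\psi$. Then
$$\|\Delta^\circ\|\le\rho,\qquad\mathbb E\big[\|\Delta-\Delta^\circ\|^2\mid s\big]\le\rho k/n,\tag{11}$$
because $\Delta-\Delta^\circ$ is $(\hat Q-Q)\psi$ minus its conditional mean given $Z$. Let $Q'$ be a conditionally independent copy of $Q$ given $Z$. Convexity and regularity give
$$\chi\le\mathbb E\chi^2(Q\|Q')\le\rho\big(2\,\mathbb E\|\Delta^\circ\|^2+k/n\big).$$
Consequently,
$$G\lesssim L\min(1,\mathcal E+k\beta),\qquad H+\Phi(e)\lesssim L(\mathcal E+k\beta).\tag{12}$$

*Step 2: the random noise level makes the backbone smooth.* Couple all levels by $\sqrt s\,Y_s=se+B_s$, with $B$ a Brownian motion. The current value of this process is sufficient for $S$ given its past. So $\mu_s=\mathbb E[\hat Q\psi\mid Y_s]$, which is $p_Z\psi$ at level $s$, is a martingale. The filtering equation [18] states that
$$d\mu_s=\mathrm{Cov}(\hat Q\psi,e\mid Y_s)\,d\tilde B_s$$
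for a Brownian motion $\tilde B$. Hence $\mathcal E'(s)=-\mathbb E\|\mathrm{Cov}(\hat Q\psi,e\mid Y_s)\|_F^2$.

By Bayes' formula, the Jacobian of $p_Z\psi$ in $Y$ is $\sqrt s\,\mathrm{Cov}(\hat Q\psi,e\mid Z)$. Let $w(Z)$ be its Frobenius norm. Integration by parts gives
$$\mathbb Ew^2=-\int_0^1\mathcal E'(s)\,Ls^L\,ds=L\big(\mathcal E-\mathcal E(1)\big)\le L\mathcal E.\tag{13}$$

Let $v_s(S)=\mathbb E[\|\Delta\|^2\mid S,s]^{1/2}$ be a client's error at level $s$. Minkowski's inequality and the martingale property give
$$\mathbb E(v_s-v_{s'})^2\le\mathbb E\|\mu_s-\mu_{s'}\|^2=|\mathcal E(s)-\mathcal E(s')|.\tag{14}$$

*Step 3: reduction to weighted first moments.* Pointwise,
$$v_s^2\le v_s\|\Delta\|+\big|v_s^2-\|\Delta\|^2\big|.$$
The Gaussian $L^1$ Poincaré inequality [19] states that $\mathbb E|f(\xi)-\mathbb Ef(\xi)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(\xi)\|$. Applying it to $\|\Delta\|^2$ with $(S,s)$ fixed,
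$$\mathcal E(s)\le\mathbb E[v_s\|\Delta\|\mid s]+3\,\mathbb E[w\|\Delta\|\mid s].\tag{15}$$

The client weight in Lemma 4 cannot depend on $s$, so we group the levels into
$$\mathcal B_j=\{s\ge1/2:\ (17/16)^{j-1}k/n<\mathcal E(s)\le(17/16)^jk/n\},\qquad j\ge1.$$
By (11), $\mathcal E(s)\lesssim1$, so only $J\lesssim L$ groups are nonempty. Levels outside the groups contribute $\lesssim k/n$ to $\mathcal E$.

Choose $s_j\in\mathcal B_j$ and put $a_j=\min(v_{s_j},\rho)$. By (11), $\mathbb E(v_{s_j}-a_j)^2\le\rho k/n$. Together with (14), this gives for $s\in\mathcal B_j$
$$\big(\mathbb E(v_s-a_j)^2\big)^{1/2}\le\tfrac14\sqrt{\mathcal E(s)}+\sqrt{\rho k/n}.$$
Replacing $v_s$ by $a_j$ in (15) therefore costs at most $\frac12\mathcal E(s)+\rho k/n$. Rearranging and averaging over $s$,
$$\mathcal E\lesssim\frac kn+\sum_j\mathbb E\big[a_j\mathbf 1_{\mathcal B_j}(s)\|\Delta\|\big]+\mathbb E\big[w\,\mathbf 1\{s\ge1/2\}\|\Delta\|\big].\tag{16}$$

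*Step 4: bounding the first moments.* We use (7) with the single function $g=\psi$, with $\delta=n^{-1/2}$, and with $\delta'=2\sqrt n\ge\|\Delta\|$.

For the sum in (16), take $a=a_j/\rho$ and $b=\mathbf 1_{\mathcal B_j}(s)$, and let $\pi_j=\mathbb P(s\in\mathcal B_j)$. Since $s$ is independent of $(S,X)$, the sum is
$$\lesssim\sqrt{\mathcal E/n}+L\sum_j\sqrt{k\pi_j\big(\beta\mathcal E(s_j)+G/r\big)}\ \lesssim\ L\sqrt{Jk(\beta\mathcal E+G/r)}.$$

For the last term, let $K=p_Z\|\psi\|^2=\mathbb E[\hat Q\|\psi\|^2\mid Z]$. Given $Q$, the variables $\|\psi(X_i)\|^2/n$ are independent and lie in $[0,1]$. Thus
$$\mathbb E\exp K\le\mathbb E\exp(\hat Q\|\psi\|^2)\le\exp(2\rho k).$$
So $K\le2\rho k+2\log n$ except with probability $n^{-2}$. By (13) and Cauchy–Schwarz, the exceptional event contributes at most $2\sqrt{L\mathcal E/n}$.

On its complement, take $a=1$ and $b=w\mathbf 1\{s\ge1/2\}$. Then $\mathbb E[b^2\|\psi(X)\|^2]\lesssim kL^2\mathcal E$. Hence the last term of (16) is $\lesssim L^2\sqrt{k(\beta+G/r)\mathcal E}$.

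Now use (12): the bound $G\lesssim L(\mathcal E+k\beta)$ for the sum, and $G\lesssim L$ for the last term. With $x=L^5k(\beta+1/r)$ we obtain
$$\mathcal E\lesssim k/n+\sqrt{x(\mathcal E+k\beta)}.$$
Therefore $\mathcal E\lesssim x$, and (12) gives $H+\Phi(e)\lesssim Lx$. ∎

**Remark 2.** Example 1 contains the distributions on $k$ points whose probabilities are within a factor two of uniform. For $k\ge2$, Assouad's lemma gives squared Hellinger risk $\Omega(k/n)$ on this class, even for a learner that knows the population. So for $r\ge n$ every local minimum is minimax optimal up to logarithms. Increasing $r$ further does not cause overfitting: the proof gives $N\le2G/\beta=\tilde O(k)$.

In the experiments of [1], each client holds only a few classes. The following result allows such sparse weights.

**Corollary 1.** Let all clients be mixtures of the same $k\ge2$ arbitrary distributions, with arbitrary weights. Every stable table satisfies
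$$\mathbb E\,\mathrm{TV}(Q,p_Z)\le CL\sqrt{k\Big(\beta+\frac{L\log k}r\Big)}+C\sqrt{\frac{L\log k}{\beta n}}.$$
For $k\le n$ and $\beta=\max(8L/n,(kn)^{-1/2})$, this is $\tilde O\big((k/n)^{1/4}+(k/r)^{1/2}\big)$.

*Proof.* The densities $dQ/d\bar P$ are bounded and span a space of dimension at most $k$. Let $\psi$ list an orthonormal basis of this space in $L^2(\bar P)$. Then
$$\bar P\|\psi\|^2\le k,\qquad\mathrm{TV}(Q,\bar q_Z)\le\min(1,\|Q\psi-\bar q_Z\psi\|).$$
As in (11), $Q\psi-\bar q_Z\psi$ is within $\sqrt{k/n}$ of $\hat Q\psi-p_Z\psi$ in $L^2$. Apply (7) with $g=\psi$, $a=1$, $b=\mathbf 1\{s\ge1/2\}$, $\delta=1/n$ and $\delta'=1$. Conclude with Lemma 2, (4) and $H\le\log k$. ∎

**Proposition 1.** For every integer $1\le k\le1/\beta$ there is a $(k,O(1))$-regular population for which $e=0$ has zero gradient and positive definite Hessian, but
$$\mathbb E\,h^2(Q,p_Z)\ge k\beta/32.$$
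When $k=\lfloor1/\beta\rfloor$, this table has TV error at least $1/6$, while a one-step method with $\sigma=c\sqrt{\beta/L}$ has $\varepsilon_{\mathcal A}\le C/n$. Here $c>0$ is an absolute constant.

*Proof.* Let $\bar P$ be uniform on $\{\pm1\}^k$, and let $\delta^2=k\beta/4$. Each client has density $1\pm\delta x_j$, with the sign and $j$ uniform. This population is regular by Appendix A.3.

At $e=0$, the variable $Z$ is independent of the data. Thus $p_Z=\bar P$ and the gradient vanishes. By Lemma 1, the second derivative in direction $a$ is at least $\beta\,\mathbb E\|a\|^2-\bar P\|g\|^2$, where $g(X)=\mathbb E[a\mid X]-\mathbb Ea$. Bessel's inequality gives
$$\mathbb E\|\hat Qg\|^2\le(\delta^2/k+1/n)\,\bar P\|g\|^2\le\tfrac\beta2\,\bar P\|g\|^2.$$
Since $\bar P\|g\|^2=\mathbb E\langle a,\hat Qg\rangle$, Cauchy–Schwarz gives $\bar P\|g\|^2\le\frac\beta2\mathbb E\|a\|^2$. So the Hessian is positive definite. Directly, $h^2(Q,\bar P)\ge\delta^2/8$ and $\mathrm{TV}(Q,\bar P)=\delta/2$.

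For $k=\lfloor1/\beta\rfloor$ we have $\delta^2\ge1/8$. Query $g(x)=x/\sqrt k$ and select the coordinate of the answer with the largest absolute value. By Hoeffding's inequality, the Gaussian tail bound and $k\le n$, this identifies $j$ and the sign with probability at least $1-C/n$. ∎

## 5 Conclusion

With an optimal backbone and regularized embeddings, conditional personalization does not require global optimization. Every stable table retains what noisy gradient fine-tuning can extract from a client's data. On regular low-dimensional populations it attains the minimax rate up to logarithms.

The main limitation is the idealized backbone. Combining these results with bounds for finite networks and finitely many clients, such as those of [3], remains open. We also do not bound the number of iterations needed to reach a stable table, or prove that a new client's gradient descent reaches the loss required in Theorem 2. Further questions are the optimal dependence on $T$ in Theorem 1 and the fast rate for sparse mixing weights.

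## A Proofs and other details

### A.1 Proof of Lemma 1

Fix $s$. Let $f_\epsilon$ be the density of $\sqrt s(e+\epsilon a)+\xi$, and let $\mathrm{Ent}(\epsilon)=-\int f_\epsilon\log f_\epsilon$. As $e$ and $a$ are bounded, the derivatives of $\log f_\epsilon(y)$ grow at most polynomially in $y$, uniformly over the law of $(e,a)$. We may therefore differentiate under the integral.

At $\epsilon=0$,
$$\frac{\dot f}f=\sqrt s\,\mathbb E[\langle a,\xi\rangle\mid Y],\qquad\nabla\log f=\sqrt s\,\mathbb E[e\mid Y]-Y,\qquad\nabla^2\log f=s\,\mathrm{Cov}(e\mid Y)-I.$$
Using $\mathrm{Ent}'=-\int\dot f\log f$ and $\mathrm{Ent}''=-\int\ddot f\log f-\int\dot f^2/f$, we get
$$\mathrm{Ent}'=-\sqrt s\,\mathbb E\langle a,\nabla\log f(Y)\rangle,$$
$$\mathrm{Ent}''=-s\,\mathbb E[a^\top\nabla^2\log f(Y)a]-s\,\mathbb E\big(\mathbb E[\langle a,\xi\rangle\mid Y]\big)^2.$$
The same formulas hold conditionally on $X$. The mutual information is the unconditional entropy minus the conditional one. Subtracting and averaging over $s$ gives both derivative formulas.

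Next, replacing $e$ by $\sqrt c\,e$ changes $I(X;Z)$ to
$$\int_0^1I_{cs}\,Ls^{L-1}ds=c^{-L}\int_0^cI_s\,Ls^{L-1}ds.$$
The derivative at $c=1$ is $L(I_1-I(X;Z))$. By the gradient formula it also equals $\frac12\mathbb E[s\langle e,De\rangle]=\frac12\Gamma(e)$.

Finally, the $X_i$ are independent given $Q$. For each fixed $s\le1$,
$$I(X;Y\mid Q)\le\frac1n\sum_iI(X_i;Y\mid Q)\le\frac1nI(S;Y\mid Q)\le\frac1n\,\mathbb E\,\mathrm{KL}\big(N(\sqrt s\,e,I)\,\|\,N(0,I)\big)\le\frac N{2n}.$$
Averaging over $s$ bounds $\eta$. The inequality $I(X;Y)\le I(X;Q)+I(X;Y\mid Q)$ bounds $I_1$. ∎

### A.2 Proof of Lemma 2

We have $\nabla\Omega(e)=(\beta+2Lu^{L-1})e$. Let $R_1=\operatorname{ess\,sup}\|e\|$, so that $\|De\|\le2R_1$. The first-order condition gives $\|\nabla\Omega(e)\|\le2R_1+\beta$ almost surely. If $R_1>R$, it follows that $(\beta+2L)R_1\le2R_1+\beta$. This is impossible because $R\ge1$. Hence $\|e\|\le R$.

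Pairing the gradient with $e$ gives
$$\beta N+2LR^2\,\mathbb Eu^L\le\Gamma(e)+\beta\sqrt N\le\Gamma(e)+\tfrac\beta2(N+1),$$
which proves the first inequality. Then (3) and $\beta\ge8L/n$ give
$$G\le\beta+2LH+LN/n\le\beta+2LH+G/4,$$
which proves the second. ∎

### A.3 Regularity of the examples

In the examples and in Proposition 1, the densities $f=dQ/d\bar P$ lie in $[\rho_0^{-1},\rho_0]$ for a constant $\rho_0$. Moreover, either all differences $f-f'$ or all differences $\log f-\log f'$ lie in a subspace of $L^2(\bar P)$ of dimension at most $k$.

Let $\psi^\circ$ list an orthonormal basis of this subspace, and put $\psi=\psi^\circ\mathbf 1\{\|\psi^\circ\|^2\le n\}$. Then $Q\|\psi\|^2\le\rho_0k$. Bessel's inequality gives $\|Q\psi-Q'\psi\|\le\|f-f'\|_2\le\rho_0$.

Write the relevant difference as $\langle c,\psi^\circ\rangle$. It has the sign of $f-f'$, and the same magnitude up to constants depending on $\rho_0$. In particular it is bounded, and $\|c\|\lesssim\|f-f'\|_2$. The truncation removes a set of $\bar P$-measure at most $k/n$. Thus
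$$\|f-f'\|_2^2\lesssim\int\langle c,\psi^\circ\rangle(f-f')\,d\bar P\lesssim\|f-f'\|_2\,\|Q\psi-Q'\psi\|+k/n.$$
It follows that $\chi^2(Q\|Q')\le\rho_0\|f-f'\|_2^2\lesssim\|Q\psi-Q'\psi\|^2+k/n$. ∎

### A.4 Existence of stable tables

The set $\mathcal K=\{e:\|e\|\le2R\text{ a.s.}\}$ is closed, bounded and convex in $L^2$. By Lemma 1, $\Phi$ is Lipschitz on it. The Hilbert space form of the Borwein–Preiss principle [20] gives $e,e_0\in\mathcal K$ such that $e$ minimizes
$$\Phi(\cdot)+\frac\beta{8R}\,\mathbb E\|\cdot-e_0\|^2$$
over $\mathcal K$. The added term has gradient of norm at most $\beta$ pointwise, and Hessian at most $\beta$.

Where $\|e\|>3R/2$, we have $\langle\nabla\Omega(e),e\rangle\ge2L\|e\|^2>(4R+\beta)\|e\|$, since $L\ge2$. If this event had positive probability, shrinking $e$ on it would lower the perturbed objective. So $\|e\|\le3R/2$ almost surely, and all small bounded perturbations are feasible. The first- and second-order conditions of the perturbed objective now show that $e$ is stable. ∎
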